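# Phase retrieval from sequences on circles and parallel lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a subset of a finite union of circles in the closed unit disc. We find a necessary and sufficient condition for every function in the Nevanlinna class to be determined, up to a unimodular constant, by its modulus on $A$. The main case, that of circles touching the unit circle at the same point, corresponds to sets $\Lambda_j+iy_j$ on horizontal lines in the upper half-plane. With $\Omega_j(x)=\sum_{\lambda\in\Lambda_j}e^{-\pi|x-\lambda|/(2y_j)}$, uniqueness holds exactly when $\int\min(\Omega_j,\Omega_l)(1+x^2)^{-1}dx=\infty$ for some $j\ne l$. Knowing the modulus on the boundary as well makes a difference only when some $\Omega_j$ is infinite.

## 1. Background

An analytic function can usually be recovered from its modulus on two circles, and this raises a further question: *given finitely many circles in $\overline{\mathbb D}$, on which of their subsets does $|f|$ still determine $f$ up to a unimodular constant?* We write $\mathbb D$ for the open unit disc and $\mathbb T$ for its boundary, and $f$ ranges over a Hardy space or the Nevanlinna class $\mathcal N$.

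Pohl, Li and Boche [8] proved uniqueness from $\mathbb T\cup r\mathbb T$ for $H^1$ functions without singular factor, and Perez [7] treated arbitrary inner factors. In the half-plane, Mallat and Waldspurger [6] had shown that the boundary and one parallel line suffice, and applied this to the Cauchy wavelet transform. A sampled version for bandlimited signals is due to Alaifari, Bartolucci and Wellershoff [1].

In [4], Chalendar and Partington analysed pairs of circles and began the study of sequences lying on them. They showed that $\mathbb T$ together with any infinite subset of a circle contained in $\mathbb D$ gives uniqueness. Their Remark 2.15 asserts the same for a sequence on a circle tangent to $\mathbb T$, without specifying a condition on the sequence. Such a sequence may tend to the point of contact, however, and then the identity theorem does not apply.

The nearest linear result is that of Bruna and Melnikov [3]: the translates of $1/(1+x^2)$ by a discrete set $\Lambda$ span $L^p(\mathbb R)$, $1\le p<\infty$, if and only if $\sum_{\lambda\in\Lambda}e^{-\pi|\lambda|/2}=\infty$.

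Here we answer the question completely, first for parallel lines (Theorem 2.7) and then for arbitrary circles in $\overline{\mathbb D}$ (Theorem 2.10). For the boundary and one line, the criterion turns out to be the Bruna–Melnikov condition, which requires exponentially many points. Two sequences on interior lines can be far sparser, and are governed by a logarithmic integral that measures their overlap. Most of the work lies in proving that these conditions are necessary.

## 2. Results

A meromorphic function on $\mathbb D$, or on the upper half-plane $\mathbb C^+$, is of *bounded type* if it is a quotient of two bounded analytic functions. The class $\mathcal N$ consists of the holomorphic functions of bounded type.

Let $A$ be a subset of the closed disc or half-plane whose boundary part is measurable. We call $A$ *determining* if, whenever $f,g\in\mathcal N$ satisfy $|f|=|g|$ on $A$ (almost everywhere on the boundary part), we have $f=cg$ with $|c|=1$. By clearing denominators it is enough to test functions bounded by $1$, and every class $H^p$ gives the same notion.

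A *Blaschke set* is one satisfying the Blaschke condition, which in $\mathbb C^+$ reads $\sum \operatorname{Im}z/(1+|z|^2)<\infty$. Adding a Blaschke set cannot make a set determining, since both functions in a counterexample may be multiplied by a Blaschke product.

We write $h^*(z)=\overline{h(\bar z)}$ for functions and $Z^*=\{\bar z:z\in Z\}$ for sets.

### 2.1. Parallel lines

Fix distinct numbers $y_1,\dots,y_k>0$ and sets $\Lambda_1,\dots,\Lambda_k\subset\mathbb R$. Put
$$
X=\bigcup_{j=1}^k(\Lambda_j+iy_j),\qquad \kappa_j=\frac{\pi}{2y_j},\qquad \Omega_j(x)=\sum_{\lambda\in\Lambda_j}e^{-\kappa_j|x-\lambda|}.
$$
Since $\Omega_j(x')\le e^{\kappa_j|x-x'|}\Omega_j(x)$, the function $\Omega_j$ is either finite everywhere or identically infinite. Termwise integration shows that $\Lambda_j+iy_j$ is a Blaschke set if and only if $\int\Omega_j(x)(1+x^2)^{-1}dx<\infty$. Our main condition is
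$$
\int_{\mathbb R}\frac{\min(\Omega_j(x),\Omega_l(x))}{1+x^2}\,dx=\infty\quad\text{for some }j\ne l. \tag{1}
$$

The function $b_j(s)=\tanh(\kappa_js/2)$ maps the strip $|\operatorname{Im}s|<y_j$ conformally onto $\mathbb D$. We need two estimates for it.

**Lemma 2.1.** *For $|\eta|<y_j$ we have*
$$-\log|b_j(x+i\eta)|\ge\cos(\kappa_j\eta)\,e^{-\kappa_j|x|}.$$
*If also $|x|\ge y_j$, then $-\log|b_j(x+i\eta)|\le3e^{-\kappa_j|x|}$.*

*Proof.* A direct calculation gives
$$-\log|b_j(x+i\eta)|=\operatorname{artanh}\frac{\cos\kappa_j\eta}{\cosh\kappa_jx}.$$
The lower bound follows from $\operatorname{artanh}u\ge u$. For the upper bound, use $\operatorname{artanh}(1/\cosh a)=2\operatorname{artanh}(e^{-a})\le3e^{-a}$ for $a\ge1$. ∎

**Theorem 2.2.** *If (1) holds, then $X$ is determining. If some $\Omega_j$ is infinite and $E\subset\mathbb R$ has positive measure, then $E\cup X$ is determining.*

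*Proof.* Let $f,g$ be bounded by $1$, with equal moduli on the set in question. In both cases $X$ is not a Blaschke set. We may therefore assume that neither function is identically zero, and it suffices to show that $F=f/g$ is constant.

As in [6] and [4], we do this by finding a period $i\tau$ with $\tau>0$. Given such a period and a point $a$ with $g(a)\neq0$, the bounded function $f-F(a)g$ vanishes on the non-Blaschke sequence $(a+in\tau)_{n\ge0}$, and so is zero.

Set $f_j(z)=f^*(z-2iy_j)$ and $g_j(z)=g^*(z-2iy_j)$. These functions are analytic and bounded by $1$ for $\operatorname{Im}z<2y_j$. On the strip $0<\operatorname{Im}z<2y_j$, the function
$$H_j=ff_j-gg_j$$
is bounded by $2$ and vanishes on $\Lambda_j+iy_j$. Dividing out any finite number of these zeros and applying Lemma 2.1, we obtain
$$
|H_j(x+iy)|\le2\exp\big(-\sin(\kappa_jy)\,\Omega_j(x)\big),\qquad 0<y<2y_j. \tag{2}
$$

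Suppose that (1) holds, with $y_j<y_l$. The function $D=f_jg_l-f_lg_j$ is bounded and analytic on the whole half-plane $\operatorname{Im}z<2y_j$, and
$$fD=g_lH_j-g_jH_l.$$
With $c=\sin(\kappa_ly_j)>0$, estimate (2) gives
$$|f(x+iy_j)D(x+iy_j)|\le4\exp\big(-c\min(\Omega_j(x),\Omega_l(x))\big).$$
For a nonzero bounded analytic function on an upper or lower half-plane, the logarithm of the modulus is integrable against $dx/(1+x^2)$ on every interior horizontal line. Hence $D=0$, which says that $F$ has period $2i(y_l-y_j)$.

If instead $\Omega_j\equiv\infty$, then $H_j=0$ by (2). Taking boundary values gives $F(x)\overline{F(x+2iy_j)}=1$ almost everywhere. Thus $F(x+2iy_j)=F(x)$ almost everywhere on $E$. The function $F(z+2iy_j)-F(z)$ is of bounded type, so it vanishes identically. ∎

**Corollary 2.3.** *For $0<y_1<y_2$ and $\Lambda\subset\mathbb R$, the set $(\Lambda+iy_1)\cup(\Lambda+iy_2)$ is determining if and only if $\sum_{\lambda\in\Lambda}(1+\lambda^2)^{-1}=\infty$.*

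*Proof.* Here $\min(\Omega_1,\Omega_2)=\Omega_1$, so divergence of the sum gives (1). If the sum converges, the set is a Blaschke set. ∎

Up to normalization, the Cauchy wavelet transform of $u\in H^2(\mathbb C^+)$ is an analytic function bounded on each half-plane $\operatorname{Im}z>\delta>0$; see [6]. Thus its modulus at two scales and at the times $\sqrt n$, $n\ge1$, determines $u$ up to a unimodular constant, with no band limitation.

### 2.2. A sampling inequality

To prove a converse of Theorem 2.2 we work under the hypothesis

**(H)** every $\Omega_j$ is finite, and (1) fails.

We seek a function of bounded type that is real on $\mathbb R$ and on most of $X$. It will be a series of simple fractions obtained by duality, in the spirit of Brown, Shields and Zeller [2]. The difficulty is that its non-real poles must satisfy the Blaschke condition, although $X$ may be exponentially dense.

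For $a\in\mathbb C^+$ write
$$k_a(z)=\frac1{z-a}-\frac1{z-\bar a}.$$

**Theorem 2.4.** *Assume (H), and let $Y\subset\mathbb R$ be finite. There exist a set $W\subset X$, a set $Z\subset\mathbb C$ without finite accumulation points, and weights $w_\zeta>0$ for $\zeta\in Z$, with the following properties. The set $X\setminus W$ is a Blaschke set, $Z$ is disjoint from $Y\cup W\cup W^*$, and*
$$
\sum_{\zeta\in Z}\frac{w_\zeta+|\operatorname{Im}\zeta|}{1+|\zeta|^2}<\infty. \tag{3}
$$
*Moreover, for every compact $K\subset\mathbb C\setminus(W\cup W^*)$ there is a constant $C_K$ such that*
$$
\sup_K|p|\le C_K\|p\|_Z,\qquad\text{where}\quad \|p\|_Z^2=\sum_{\zeta\in Z}w_\zeta|p(\zeta)|^2,
$$
*for all $p$ in the complex linear span $\mathcal P$ of $\{k_a:a\in W\}$.*

*Proof.* After a dilation we may assume that all $y_j\le1$. Let $L\ge8$ be an integer depending only on $k$, to be fixed in Step 2. Below, $c_0,c_1,c_2$ are absolute constants. Constants denoted by $C$ may depend on $X$ and $L$, but not on $p$ or on the point considered.

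*Step 1: the set $W$.* Put $\omega=\sum_{j<l}\min(\Omega_j,\Omega_l)$. This function and the $\Omega_j$ change by at most a fixed factor on any interval of length $4L$. Therefore (H) gives
$$
\sum_{n\in\mathbb Z}\frac{\omega(nL)}{1+n^2}<\infty. \tag{4}
$$
For each $n$ choose an index $j(n)$ maximizing $\Omega_j(nL)$. Let $I_j$ be the union of the intervals $[nL,(n+1)L]$ for which $j(n-1)=j(n)=j(n+1)=j$. Different sets $I_j$ are at distance at least $2L$ from one another.

Write $d_j(x)=\operatorname{dist}(x,\mathbb R\setminus I_j)\in[0,\infty]$. If $d_j(x)\le L$, there is an $n$ with $|nL-x|\le4L$ and $j(n)\ne j$. For this $n$ we have $\Omega_j(nL)\le\omega(nL)$. Hence
$$\Omega_j(x)\le C\omega(x)\quad\text{whenever }d_j(x)\le L.$$

Define
$$\Lambda_j'=\{\lambda\in\Lambda_j:d_j(\lambda)>L\},\qquad W=\bigcup_j(\Lambda_j'+iy_j).$$
If $[nL,(n+1)L]$ contains a point $\lambda\in\Lambda_j\setminus\Lambda_j'$, then it contains at most $e^{\kappa_jL}\Omega_j(\lambda)\le C\omega(nL)$ points of $\Lambda_j$. By (4), $X\setminus W$ is a Blaschke set.

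Let $T\subset L\mathbb Z$ be the set of all boundary points of $I_1,\dots,I_k$. Every $d_j$ vanishes on $T$, so
$$
\operatorname{dist}(t,\Lambda_j')\ge L,\qquad \Omega_j(t)\le C\omega(t)\qquad(t\in T,\ 1\le j\le k). \tag{5}
$$

*Step 2: separating the lines.* Let
$$\Gamma=\mathbb R\cup\bigcup_{t\in T}[t-2i,t+2i],$$
and let $\|\cdot\|_\Gamma$ be the $L^2$ norm for arc length on $\Gamma$. Each $p\in\mathcal P$ has the form $p=\sum_jp_j$, where
$$p_j(z)=q_j(z-iy_j)-q_j(z+iy_j)$$
and $q_j(s)$ is a finite linear combination of the fractions $1/(s-\lambda)$, $\lambda\in\Lambda_j'$. The quantity $M=\sum_j\|p_j\|_\Gamma$ is finite. We claim that
$$
M\le2k\|p\|_\Gamma. \tag{6}
$$

The two terms of $p_j$ belong to the spaces $H^2$ of the lower and upper half-planes, so they are orthogonal in $L^2(\mathbb R)$. Consequently
$$
\int_{\mathbb R}|q_j(x+i\eta)|^2dx\le\|p_j\|_\Gamma^2\qquad(|\eta|\ge y_j). \tag{7}
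$$
Set $Q_j=\{s:\operatorname{Re}s\in I_j,\ |\operatorname{Im}s|\le y_j\}$. We first check that
$$
\|q_j\|_{L^2(\partial Q_j)}\le c_0\|p_j\|_\Gamma. \tag{8}
$$
The horizontal sides are covered by (7). For $s=t+i\eta$ with $t\in T$ and $0\le\eta\le y_j$, write
$$q_j(s)=p_j(s+iy_j)+q_j(s+2iy_j).$$
The first term is a value of $p_j$ on $\Gamma$. For the second, fix $\eta$ and apply the sub-mean value inequality on the disjoint discs of radius $y_j$ centred at the points $t+i\eta+2iy_j$. By (7),
$$\sum_{t\in T}|q_j(t+i\eta+2iy_j)|^2\le\frac{2}{\pi y_j}\|p_j\|_\Gamma^2.$$
Integration over $0\le\eta\le y_j$ deals with the upper halves of the vertical sides. The lower halves are symmetric, and (8) follows.

For $\operatorname{Re}z\notin I_j$, the residue theorem on each component of $Q_j$ gives
$$p_j(z)=\frac{y_j}{\pi}\int_{\partial Q_j}\frac{q_j(s)}{(z-s)^2+y_j^2}\,ds.$$
Unbounded components cause no difficulty, as the integrand is $O(|s|^{-3})$. The denominator has modulus at least $(\operatorname{Re}z-\operatorname{Re}s)^2$. Also, $\Gamma$ and $\partial Q_j$ each have length at most $5$ in any vertical strip of width $1$. Put
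$$\Gamma_j=\{z\in\Gamma:\operatorname{dist}(\operatorname{Re}z,I_j)<L\}.$$
Then Schur's test and (8) give
$$\|p_j\|_{L^2(\Gamma\setminus\Gamma_j)}\le\frac{c_1}{L}\|p_j\|_\Gamma.$$
The sets $\Gamma_j$ are disjoint, and on $\Gamma_j$ we may use $p_j=p-\sum_{l\ne j}p_l$. Therefore $\|p_j\|_\Gamma\le\|p\|_\Gamma+c_1M/L$. Taking $L\ge2kc_1$ and summing over $j$ proves (6).

*Step 3: pointwise bounds.* Define
$$m_j(s)=\prod_{\lambda\in\Lambda_j'}|b_j(s-\lambda)|\qquad(|\operatorname{Im}s|<y_j),$$
and put $m_j=1$ elsewhere. By Lemma 2.1 and the finiteness of $\Omega_j$, this function is bounded away from zero on compact sets disjoint from $\Lambda_j'$. Furthermore,
$$m_j(s)\ge e^{-3\Omega_j(\operatorname{Re}s)}\quad\text{if }\operatorname{dist}(\operatorname{Re}s,\Lambda_j')\ge1.$$

Multiply $q_j$ by the finitely many factors $b_j(s-\lambda)$ corresponding to its poles. The product is analytic on the closed strip, is $O(1/|s|)$ there, and has modulus $|q_j|$ on the edges. By the $L^2$ three-lines theorem and (7),
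$$\int_{\mathbb R}|q_j(x+i\eta)|^2m_j(x+i\eta)^2dx\le\|p_j\|_\Gamma^2\qquad\text{for every }\eta\in\mathbb R.$$
So if a closed disc $\Delta$ with centre $s$ and radius $\delta$ is disjoint from $\Lambda_j'$, the sub-mean value inequality yields
$$|q_j(s)|\le\frac{\|p_j\|_\Gamma}{\sqrt\delta\,\inf_\Delta m_j}.$$
For compact $K$ disjoint from $W\cup W^*$ it follows that
$$
\sup_K|p|\le C_KM. \tag{9}
$$
Taking $\delta=1$ and using (5) with $L\ge8$, we also get
$$
\sup_{|z-t|\le6}|p(z)|\le2e^{C\omega(t)}M\qquad(t\in T). \tag{10}
$$

*Step 4: the set $Z$.* Fix $\varepsilon>0$. By (9) and Cauchy's estimates, $|p'|\le C(n)M$ on $[n,n+1]$, with $C(n)$ independent of $p$. Divide this interval into $N\ge C(n)(1+|n|)/\varepsilon$ equal parts. In the interior of each part choose one point outside $Y$, and give it weight $1/N$. The resulting set $Z_n$ satisfies
$$
\|p\|_{L^2(n,n+1)}\le\|p\|_{Z_n}+\frac{\varepsilon M}{1+|n|}. \tag{11}
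$$

For $t\in T$, let $N_t$ be the least positive integer with $2^{2-N_t}e^{C\omega(t)}\le\varepsilon/(1+|t|)$, where $C$ is the constant in (10). Then
$$
N_t=O\big(\omega(t)+\log(2+|t|)\big). \tag{12}
$$
Let $Z'_t$ consist of $N_t$ equally spaced non-real points on the circle $|z-t|=3$, each with weight $1/N_t$.

Expand $p(t+3u)=\sum a_\nu u^\nu$. By (10), $|a_\nu|\le2^{1-\nu}e^{C\omega(t)}M$. Hence the polynomial $P(u)=\sum_{\nu<N_t}a_\nu u^\nu$ differs from $p(t+3u)$ by at most $\varepsilon M/(1+|t|)$ for $|u|\le1$. The mean of $|P|^2$ over any $N_t$ equally spaced points of $\mathbb T$ equals $\sum_{\nu<N_t}|a_\nu|^2$. For $|u|\le2/3$, the Cauchy–Schwarz inequality bounds $|P(u)|$ by twice the square root of this sum. Thus
$$
\sup_{|z-t|\le2}|p(z)|\le2\|p\|_{Z'_t}+\frac{3\varepsilon M}{1+|t|}. \tag{13}
$$

Let $Z$ be the union of all the sets $Z_n$ and $Z'_t$. These are pairwise disjoint, and they avoid $Y\cup W\cup W^*$. Each has total weight $1$, so (3) follows from (4) and (12).

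By (11), (13) and Minkowski's inequality,
$$\|p\|_\Gamma\le4\|p\|_Z+c_2\varepsilon M.$$
With $\varepsilon=1/(4kc_2)$, inequality (6) gives $M\le16k\|p\|_Z$. Now (9) completes the proof. ∎

### 2.3. Counterexamples on parallel lines

The sampling inequality lets us correct a function analytic at infinity so that it becomes real on $W$. For $r>0$, let $\mathcal H_r$ be the real Banach space of bounded analytic functions $\varphi$ on $\{|z|>r\}$ with $\varphi^*=\varphi$.

**Lemma 2.5.** *Let $W$ and $Z$ be as in Theorem 2.4. For each $r>0$ there is a real-linear map $V$ on $\mathcal H_r$ such that:*

1. *$V\varphi=(V\varphi)^*$ is meromorphic on $\mathbb C$, has all its poles in $Z\cup Z^*$, and is of bounded type on $\mathbb C^+$;*
2. *$\sup_K|V\varphi|\le C_K\|\varphi\|_\infty$ for every compact $K\subset\mathbb C\setminus(Z\cup Z^*)$;*
3. *$\varphi+V\varphi$ is real at all but finitely many points of $W$.*

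*Proof.* By (H), $W$ has no finite accumulation point. Choose $\rho>r$ so that the circle $|z|=\rho$ avoids $W$, and put
$$\ell(p)=\frac1{2\pi i}\int_{|z|=\rho}\varphi(z)p(z)\,dz.$$
Theorem 2.4 gives $|\ell(p)|\le C\|\varphi\|_\infty\|p\|_Z$ on $\mathcal P$. Apply the Riesz representation theorem in the closure of $\mathcal P$ in $\ell^2(Z,w)$. We obtain numbers $\gamma_\zeta$, depending linearly on $\varphi$, with
$$\ell(p)=\sum_\zeta\gamma_\zeta\,p(\zeta),\qquad\sum_\zeta\frac{|\gamma_\zeta|^2}{w_\zeta}\le C^2\|\varphi\|_\infty^2.$$
By (3) and the Cauchy–Schwarz inequality, $\sum|\gamma_\zeta|/(1+|\zeta|)\le C'\|\varphi\|_\infty$. We may therefore define
$$G(z)=\sum_\zeta\frac{\gamma_\zeta}{\zeta-z},\qquad V\varphi=\frac{G+G^*}{2},$$
and property 2 holds.

For $a\in W$ with $|a|>\rho$, computing residues outside the circle gives
$$G(a)-G(\bar a)=\ell(k_a)=\varphi(\bar a)-\varphi(a).$$
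So $h=\varphi+G$ satisfies $h(a)=h(\bar a)$. Hence $\varphi+V\varphi=(h+h^*)/2$ takes the value $\operatorname{Re}h(a)$ at $a$. This is property 3.

It remains to show that $V\varphi$ is of bounded type. It is a series of the same form as $G$, with poles in $Z\cup Z^*$, and by linearity it is enough to treat such series with nonnegative coefficients. The terms with $\operatorname{Im}\zeta\le0$ add up to a function with nonnegative imaginary part on $\mathbb C^+$, which is of bounded type.

Let $G_N$ be the partial sums of the remaining terms. They have nonpositive imaginary part in the lower half-plane, and the values $G_N(-i)$ are bounded. Smirnov's inequality states that $\|u\|_{H^{1/2}}\le C|u(0)|$ for analytic $u$ with $\operatorname{Re}u\ge0$ on $\mathbb D$ (see [5, Ch. 3]). It gives
$$\sup_N\int_{\mathbb R}\frac{|G_N(x)|^{1/2}}{1+x^2}\,dx<\infty.$$
By (3) there is a Blaschke product $B$ with zero set $(Z\cup Z^*)\cap\mathbb C^+$. Each $BG_N$ is bounded and analytic on $\mathbb C^+$, with boundary modulus $|G_N|$. Transferred to the disc, these functions are bounded in $H^{1/2}$, so their locally uniform limit lies in $H^{1/2}$. Hence $\lim G_N$ is of bounded type. ∎

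The next lemma is a variant of Frostman's classical argument.

**Lemma 2.6.** *Let $R$ be a non-constant function of bounded type on $\mathbb D$. Suppose that, outside a finite subset of $\mathbb T$, it continues meromorphically across $\mathbb T$ and takes values in $\mathbb R\cup\{\infty\}$ there. Then there are non-proportional Blaschke products with equal moduli at every point of $\mathbb D$ where $R$ is real.*

*Proof.* The function $F=(R-i)/(R+i)$ has unimodular boundary values, so $F=u/v$ with $u,v$ coprime inner functions. Like $F$, these continue analytically across $\mathbb T$ outside the finite set.

For $a\in\mathbb D$, the singular measure of $u-av$ is therefore carried by that set. Since $u$ and $v$ are coprime, a given point carries mass for at most one value of $a$. The same applies to $v-\bar au$. Thus, for all but finitely many $a$, the function
$$\frac{F-a}{1-\bar aF}=\frac{u-av}{v-\bar au}$$
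has no singular factor. Its boundary values are unimodular, so it is a quotient of Blaschke products. It is non-constant, and has modulus $1$ wherever $R$ is real. ∎

**Theorem 2.7.** *Let $X=\bigcup_{j=1}^k(\Lambda_j+iy_j)$, and let $E\subset\mathbb R$ have positive measure.*

*(a) $X$ is determining if and only if (1) holds.*

*(b) $E\cup X$ is determining if and only if (1) holds or some $\Omega_j$ is infinite. When it is not determining, there are two non-proportional Blaschke products with equal moduli on $X$.*

*Proof.* Sufficiency is Theorem 2.2.

Suppose that (H) holds, and apply Theorem 2.4 with $Y=\emptyset$. Choose $x_0\in\mathbb R\setminus Z$ and $r>|x_0|$, and put $\varphi(z)=1/(z-x_0)$. The function $R=\varphi+V\varphi$ has a pole at $x_0$, so it is non-constant. It is of bounded type, satisfies $R^*=R$, and is real on $X$ outside a Blaschke set. Apply Lemma 2.6, transferred to $\mathbb C^+$, and multiply both Blaschke products by one vanishing on the exceptional set. This proves (b), and also (a) when all the $\Omega_j$ are finite.

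Finally, suppose that (1) fails and $\Omega_j\equiv\infty$. Then $\Lambda_l+iy_l$ is a Blaschke set for every $l\ne j$. The function $e^{iz}$ and the constant $e^{-y_j}$ have equal moduli on $\mathbb R+iy_j$, so $X$ is not determining. ∎

In particular, a subset of finitely many interior lines is determining only if its part on some two of them already is. The case $k=1$ supplies the exact hypothesis needed in [4, Remark 2.15].

**Corollary 2.8.** *Let $0<r<1$ and $X\subset\{z\in\mathbb D:|z-r|=1-r\}$. Then $\mathbb T\cup X$ is determining if and only if*
$$\sum_{z\in X}\exp\left(-\frac{\pi(1-r)}{r\,|1-z|}\right)=\infty.$$

*Proof.* The map $z\mapsto i(1+z)/(1-z)$ sends $z\in X$ to a point $\lambda+iy$ with $y=r/(1-r)$ and $|\lambda|=2/|1-z|+O(1)$. Apply Theorem 2.7(b). ∎

**Example 2.9.** (i) For $\beta>0$, the set $\mathbb R\cup\{\beta\log n+iy:n\ge1\}$ is determining exactly when $\beta\le2y/\pi$.

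(ii) Let $\Lambda_1=\{(\log n)^2:n\ge1\}$. If $\Lambda_2=\Lambda_1$, then $X$ is determining. If $\Lambda_2=-\Lambda_1$, then $\Omega_1$ and $\Omega_2$ are finite and their minimum is bounded, so even $\mathbb R\cup X$ is not determining.

(iii) The two sets may drift apart and still give uniqueness. Fix $\alpha>0$. For each $n\ge1$, put $\lceil e^{\alpha n}\rceil$ points of $\Lambda_1$ in $[e^n,e^n+1]$, and equally many points of $\Lambda_2$ in $[e^n+n,e^n+n+1]$. The contribution of the $n$th pair of clusters to (1) is comparable to
$$\exp\left(n\Big(\alpha-2-\frac{\kappa_1\kappa_2}{\kappa_1+\kappa_2}\Big)\right),$$
and clusters with different indices contribute a finite total. Thus $X$ is determining exactly when $\alpha\ge2+\pi/(2y_1+2y_2)$.

### 2.4. Finitely many circles in the closed disc

Let $C_1,\dots,C_k$ be distinct circles in $\overline{\mathbb D}$, all different from $\mathbb T$. They may cross one another. Consider
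$$A=E\cup X_1\cup\dots\cup X_k,$$
where $E\subset\mathbb T$ is measurable and $X_j\subset C_j\cap\mathbb D$. Blaschke sets can be discarded, and $\mathbb T$ alone is not determining. We therefore assume that $k\ge1$ and that no $X_j$ is a Blaschke set.

If $C_j$ touches $\mathbb T$ at $\tau$, the map $\psi_\tau(z)=i(\tau+z)/(\tau-z)$ sends $X_j$ to a set $\Lambda_j+iy_j$, and this defines $\Omega_j$. We call $X_j$ *full* if either $C_j\subset\mathbb D$ or $\Omega_j\equiv\infty$.

**Theorem 2.10.** *The set $A$ is determining if and only if at least one of the following holds:*

*(a) two circles $C_j,C_l$ touch $\mathbb T$ at the same point, and the integral in (1) diverges for this pair;*

*(b) some $X_j$ is full, and $E$ has positive measure;*

*(c) some $X_j$ is full, no point of $\mathbb T$ lies on all the circles, and the inversions in $C_1,\dots,C_k$ generate an infinite group.*

*Proof. Sufficiency.* Theorem 2.2 covers (a), and also (b) when the full set lies on a tangent circle. The other cases use the inversion argument of [4]. As before, it suffices to show that $F=f/g$ is constant when $f,g$ are nonzero bounded analytic functions with equal moduli on $A$.

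Since no $X_l$ is a Blaschke set, $|F|=1$ at infinitely many points of each $C_l$. We use the fact that a function meromorphic near a circle, and unimodular at infinitely many of its points, is unimodular on the whole circle [4, Lemma 2.7].

Let $X_j$ be full. By this fact, or by (2) in the tangent case, $|F|=1$ on $C_j\cap\mathbb D$. Reflection extends $F$ meromorphically to the Riemann sphere minus $C_j\cap\mathbb T$. If $C_j$ touches $\mathbb T$ at $\tau$, we are in case (c), and some $C_l$ avoids $\tau$. Then $|F|=1$ on $C_l$, and reflection in $C_l$ shows that $F$ is meromorphic at $\tau$ too.

So $F$ is rational. It is unimodular on every $C_l$, and also on $\mathbb T$ if $E$ has positive measure. Hence it is invariant under all even products of inversions in these circles. There are infinitely many such products: in (c) by hypothesis, and in (b) because $C_j$ and $\mathbb T$ are disjoint. A non-constant rational function is invariant under only finitely many Möbius maps, so $F$ is constant.

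*Necessity.* Suppose that (a), (b) and (c) all fail.

Assume first that some $X_j$ is full, so that $E$ has measure zero. If all the circles pass through one point of $\mathbb T$, then $k=1$, since any other circle would satisfy (a) together with $C_j$. Thus in every case the group $\mathcal G$ generated by the inversions is finite.

Choose $a\in\mathbb C$ fixed by no element of $\mathcal G$ except the identity. For $\sigma\in\mathcal G$, let $h_\sigma(z)$ be $1/(\sigma(z)-a)$ if $\sigma$ preserves orientation, and its complex conjugate otherwise. The poles of these functions are distinct, so $R=\sum_\sigma h_\sigma$ is a non-constant rational function. It satisfies $R\circ\sigma=\overline R$ for each of the inversions. The numerator and denominator of $(R-i)/(R+i)$ are therefore non-proportional polynomials with equal moduli on all the circles.

Now assume that no $X_j$ is full. Then every circle is tangent to $\mathbb T$. Let $\tau_1,\dots,\tau_m$ be the distinct points of contact, and let $X^\alpha$ be the union of those $X_j$ for which $\tau_\alpha\in C_j$. Each set $\psi_{\tau_\alpha}(X^\alpha)$ satisfies (H). Apply Theorem 2.4 to it with $Y=\{\psi_{\tau_\alpha}(\tau_\beta):\beta\ne\alpha\}$, and put
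$$\Sigma_\alpha=\psi_{\tau_\alpha}^{-1}(Z\cup Z^*\cup\{\infty\}).$$
This is a countable compact subset of the sphere that contains no $\tau_\beta$ with $\beta\ne\alpha$.

Choose $z_0\in\mathbb T\setminus\bigcup_\alpha\Sigma_\alpha$. For large $r$, the closure of each disc $U_\alpha=\{|\psi_{\tau_\alpha}|>r\}$ avoids $z_0$ and all $\Sigma_\beta$ with $\beta\ne\alpha$. Transfer the space and the operator of Lemma 2.5 by $\psi_{\tau_\alpha}$. This gives the space $\mathcal H^\alpha$ of bounded analytic functions on $U_\alpha$ that are real on $\mathbb T\cap U_\alpha$, and an operator $V_\alpha$. On $\bigoplus_\alpha\mathcal H^\alpha$ define
$$(\mathcal K\varphi)_\alpha=\sum_{\beta\ne\alpha}(V_\beta\varphi_\beta)\big|_{U_\alpha}.$$
By property 2 of Lemma 2.5 and Montel's theorem, $\mathcal K$ is compact. Hence the range of $I-\mathcal K$ has finite codimension.

The real polynomials in $\psi_{z_0}$ form an infinite-dimensional space. So there are a non-constant such polynomial $S$ and a vector $\varphi$ with $((I-\mathcal K)\varphi)_\alpha=S|_{U_\alpha}$ for every $\alpha$. Put
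$$R=S+\sum_{\beta=1}^mV_\beta\varphi_\beta.$$
On $U_\alpha$ we have $R=\varphi_\alpha+V_\alpha\varphi_\alpha$. Thus $R$ is real on $X_1\cup\dots\cup X_k$ outside a Blaschke set. It has a pole at $z_0$, so it is non-constant, and it satisfies the other hypotheses of Lemma 2.6 by property 1 of Lemma 2.5. We obtain two non-proportional Blaschke products which, after multiplication by one vanishing on the exceptional set, have equal moduli on $A$. ∎
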